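# Separating Network Structure from Reporting Feedback in Incomplete Event Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mark, Raskutti and Willett showed that a sparse Bernoulli autoregressive network can be estimated at nearly the parametric rate when each event is reported independently with a known probability. In crime data, their main application, the chance of a report can itself depend on earlier reports. We determine how much of their conclusion survives when this dependence is unknown. The network is then identified only through the events that go unreported, and the difficulty depends on how it branches. Consider $M$ nodes and edges of strength at least $\theta$. Finding the edges out of a node with two or more children takes order $\theta^{-4}\log M$ periods. Finding their signs requires three children and order $\theta^{-6}\log M$ periods. Each step upstream along an unbranched path costs another factor $\theta^{-2}$. Signs also have a sharp threshold: for log-odds in $[-1,1]$, the smallest reporting probability $p$ must exceed $p_c=1-1/e$. Just above it, for networks in which every parent has three comparable edges, the minimax entrywise error from $T$ periods has order $(\log M/((p-p_c)^2T))^{1/6}$.

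## 1 Introduction

A record of crimes, infections or neural spikes is often used to decide which nodes of a network trigger events at which others. Such records are seldom complete, and an event that was never recorded can still cause later events.

Mark, Raskutti and Willett [1] study this problem for the Bernoulli autoregressive (BAR) process. They assume that each event is reported independently with a known probability $p>1/\pi$. For a network with $M$ nodes and $s$ edges observed for $T$ periods, they obtain squared Frobenius error of order
$$\frac{s\log^2(MT)}{(\pi p-1)^2\,T}.$$

The independence assumption is doubtful when the record is acted on. Police are sent where crime was recently recorded, and more crime is recorded where police are sent [2, 3]. A report at one node then raises the rate of reports at another, even if neither influences the other. We ask how far the guarantee of [1] extends to unknown feedback of this kind.

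Feedback can imitate the effect of the past record on each individual node. It cannot make two nodes dependent *given* that record. An unreported event at a common parent does make them dependent, so the missed events carry information about the network. We find the sharp order of this information.

### 1.1 Problem Formulation

Let $\sigma(y)=1/(1+e^{-y})$. Given everything before time $t$, the following $2M$ variables are independent:
$$X_{t,m}\sim\text{Bernoulli}\big(\sigma(\nu_m+a_m^\top X_{t-1})\big),\qquad W_{t,m}\sim\text{Bernoulli}\big(\pi_m(Z_{t-1},\dots,Z_{t-d})\big).$$
We observe only the *record* $Z_t=W_t\odot X_t$, $1\le t\le T$, of the stationary process. The vectors $a_m$ are the rows of $A$. If $A_{mj}\ne0$, there is an edge $j\to m$ and $m$ is a *child* of $j$. Self-loops are allowed.

The *reporting rule* $\pi_m$ is an arbitrary function, with values in $[p,\bar p]$, of at most $d$ entries of the last $d$ periods. Neither the function nor the entries it reads are known. We assume $0<p<\bar p<1$. Known constant rules give the model of [1].

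We fix a baseline $\nu_0\le1$ and consider networks satisfying
$$\|a_m\|_0\le\rho,\qquad |\nu_m-\nu_0|+\|a_m\|_1\le1\qquad\text{for all }m.\tag{1.1}$$
For $\nu_0=0$ the log-odds lie in $[-1,1]$, as in the theory of [1]. Define
$$p_c=1-e^{-(1+\nu_0)},\qquad \gamma=\min\{p-p_c,\ 1-\bar p\}.$$
Thus $p_c=1-1/e$ when $\nu_0=0$. When events are rare enough that $\nu_0\le-1$, every positive $p$ exceeds $p_c$.

## 2 Related Work

The estimator of [1] follows the debiasing approach of Loh and Wainwright [4]. Later work handles every positive observation probability, for Ising models [5] and, with matching lower bounds, for logistic regression [6]. Dalle and de Castro [7] give minimax bounds for linear autoregressions with temporally correlated sampling. In these results the missingness is independent of the data.

Ensign et al. [3] analyze policing feedback with urn models and correct it using the known deployment probabilities. Mossel and Sridhar [8] use triples of events to detect excitation in nonstationary Hawkes processes. Shalizi and Thomas [9] show that contagion is generically confounded with homophily. We know of no earlier recovery guarantee or minimax bound for an event network with unknown reporting feedback.

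### 2.1 Latent Class Models with Three Indicators

The closest technical work concerns a binary latent variable with conditionally independent indicators. Three indicators determine such a model up to exchanging the two labels [10, 11]. Our formulas (3.4) are this classical inversion, and factor analysis has a similar three-indicator condition [12]. Abraham, Gassiat and Naulet [13] show that fourth and sixth powers of the separation govern the estimation of two-state hidden Markov models.

Our model has $2^M$ hidden states, and its emission laws depend on the past in an unknown way. We reduce it to problems with one hidden bit by selecting periods in which nearly all relevant nodes were reported. The max–min search for these periods adapts the neighborhood test of Bresler, Mossel and Sly [14]. Conditioning on all-ones patterns also appears in [15].

### 2.2 Contributions

- We classify nodes by their distance to a branching point and find the minimax sample complexity of their edges and signs, up to constants.
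- We prove that $p_c$ is the exact identifiability threshold for the weights of well-branched networks. We also find the minimax entrywise rate, including its dependence on $p-p_c$ and $1-\bar p$.
- We show that recovery can fail if no events are missed, and that an exponential dependence on $d$ is unavoidable.

## 3 Proposed Estimation Procedure

A report certifies that an event occurred. If every node but one is reported, only one coordinate of the state is uncertain. Our statistics are built from records of this kind.

### 3.1 Definition of $F_v$

A *site* is a pair (time, node). A *pattern* is a list of nodes $v=(v_0,\dots,v_i)$ with $i<d$, or the empty list. Its *ideal record* up to a large time $t$ has a report at every site except
$$U=\{(t-l,v_l):0\le l\le i\}.$$
The pattern is *admissible* if each of $v_1,\dots,v_i$ has at most one child. Let $F_v(J)$ be the probability, given the ideal record, that all nodes in $J$ are reported at time $t+1$.

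Ideal records are exponentially rare in $M$. However, for admissible $v$ and $|J|\le3$, only
$$K=(d+3)(d+\rho)+d(\rho+1)$$
of their reports matter (Lemma B.1). We do not know which ones, so we search.

Let $S$ be a set of sites outside $U$ in the last $2d$ periods, with positions measured relative to $t$. Consider the times $2d\le t<T$ at which $Z_U=0$ and $Z_S=1$. Let $f(S)$ be the fraction of these at which all of $J$ is reported next, with $0/0=0$. Set
$$\widehat F_v(J)=\max_{|S|\le K}\ \min_{|S'|\le K}f(S\cup S').\tag{3.1}$$

### 3.2 Second and Third Moments

Fix a pattern with $v_0=j$ and condition on its ideal record. Put $\xi=X_{t,j}$, $\beta=\mathbb P(\xi=1)$ and $V=\beta(1-\beta)$. With $y_m=\nu_m+\sum_iA_{mi}$, define
$$r_{mj}=\frac{\sigma(y_m)}{\sigma(y_m-A_{mj})}-1=\frac{e^{A_{mj}}-1}{1+e^{y_m}},\qquad u_m=\frac{r_{mj}}{1+\beta r_{mj}}.$$
Both have the same sign and order of magnitude as $A_{mj}$.

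Given $\xi$, the next reports are independent, and the mean of $Z_{t+1,m}$ is proportional to $1+r_{mj}\xi$. Hence $Z_{t+1,m}/F_v(\{m\})-1$ has conditional mean $u_m(\xi-\beta)$, in which the rule $\pi_m$ has cancelled. Therefore
$$\kappa_J:=\mathbb E\prod_{m\in J}\Big(\frac{Z_{t+1,m}}{F_v(\{m\})}-1\Big)=\mu_{|J|}(\beta)\prod_{m\in J}u_m,\tag{3.2}$$
where $\mu_n(\beta)=V[(1-\beta)^{n-1}-(-\beta)^{n-1}]$. In particular, $\mu_2=V$ and $\mu_3=V(1-2\beta)$.

If node $j$ has log-odds $y$ and reporting probability $\pi$, the odds that a missing report hides an event are $e^y(1-\pi)$. Averaging over the hidden past gives
$$e^{\nu_0-1}(1-\bar p)\le\frac{\beta}{1-\beta}\le\frac{1-p}{1-p_c}.\tag{3.3}$$
So $p>p_c$ forces $\beta<1/2$. In that case, three children of $j$, labelled $1,2,3$, let us invert (3.2):
$$
\begin{gathered}
\zeta=\frac{|\kappa_{123}|}{\sqrt{\kappa_{12}\kappa_{13}\kappa_{23}}},\qquad V=\frac1{4+\zeta^2},\qquad\beta=\frac{1-\zeta\sqrt V}2,\\
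u_1=\operatorname{sign}(\kappa_{123}\kappa_{23})\sqrt{\frac{\kappa_{12}\kappa_{13}}{V\kappa_{23}}},\qquad u_m=\frac{\kappa_{1m}}{Vu_1}\ \ (m\ne1),\qquad r_{mj}=\frac{u_m}{1-\beta u_m}.
\end{gathered}\tag{3.4}
$$

### 3.3 Longer Patterns

A node with one child creates no dependence among the next reports. It can still be detected through its effect on $\beta$ at a later branching point.

Let $(v_0,\dots,v_h)$ be admissible, and let $\beta^i$ be the value of $\beta$ for $(v_0,\dots,v_i)$. For $0\le l\le i\le h$, define
$$D_l^i=1-F_{(v_{l+1},\dots,v_i)}(\{v_l\}),$$
and then
$$B_0^i=(1-\beta^i)D_0^i,\qquad B_{l+1}^i=D_{l+1}^i\,(B_l^i-B_l^l)\quad(l<i).\tag{3.5}$$
Each step removes the rule of one node. Lemma B.3 shows that $B_h^h$ has the sign and order of magnitude of the product of the weights along $v_h\to\dots\to v_0$.

### 3.4 Proposed Estimators

Let $\epsilon=C_0\sqrt{\log M/T}$, and let $C_0,C_1$ be large constants. Compute $\widehat\kappa_J$ from (3.1), replacing it by zero if its magnitude is at most $\epsilon/2$. Other hats denote substitution into (3.4) and (3.5).

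**Edges and signs.** Suppose all nonzero weights have magnitude at least $\theta$.

1. Using the pattern $(j)$, declare $j\to m$ if $\widehat\kappa_{\{m,m'\}}\ne0$ for some $m'\neq m$.
2. If $j$ has at least three declared children, use any three in (3.4). Give each declared edge the sign of $\widehat u_m$.
3. In round $h\ge1$, take each recovered path $v_{h-1}\to\dots\to v_0$ in which $v_0$ has at least three children and the other nodes have one. For each $v_h$ given no children in step 1, declare $v_h\to v_{h-1}$ if $|\widehat B_h^h|\ge c\theta^h$, where $c$ is a small constant. Its sign is that of $\widehat B_h^h$ times the signs already found on the path.

**Weights.** For each pattern $(j)$, choose a triple maximizing $|\widehat\kappa_J|$. If the maximum is below $(C_1+1)\epsilon$, set column $j$ of $\widehat r$ to zero. Otherwise compute it by (3.4). Let $\widehat a_m$ minimize $\|R_m(a)-\widehat r_m\|_\infty$ over vectors with $\|a\|_1\le1$ and support in that of $\widehat r_m$, where
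$$R_m(a)_j=\frac{e^{a_j}-1}{1+\exp(\nu_m+\sum_ia_i)}.$$
Only this last step uses $\nu$. For fixed $d$ and $\rho$, the search (3.1) takes polynomial time.

## 4 Learning Rates

There are two questions to answer.

- Which edges and signs can be recovered, and from how long a record?
- How accurately can the weights be estimated?

Fix $\delta>0$ with $p\ge\delta$ and $\bar p-p\ge\delta$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,\rho,\nu_0,\delta$ and the integer $k$ below. We assume $d,\rho\ge1$ and that $M$ exceeds a sufficiently large constant.

### 4.1 Edges and Signs

**Definition (Type).** Start at $j$ and move to the child of the current node for as long as it has exactly one. If the walk stops after $h$ steps at a node with $k\ne1$ children, then $j$ has *type* $(h,k)$.

Consider all rules and all networks (1.1) whose nonzero weights have magnitude at least $\theta$, with $\nu$ unknown. Let $T_{\rm edge}(h,k)$ be the least $T$ for which some estimator has the following guarantee. With probability at least $2/3$ under every such model, it outputs no false edge and outputs all edges leaving nodes of type $(h,k)$. Define $T_{\rm sign}(h,k)$ by also requiring the signs of those edges.

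**Theorem 4.1 (Sample complexity by type).** *Let $p>p_c$ and $h<d$, and let $\theta$ be sufficiently small. With constants that may also depend on $\gamma$, the sample complexities have the following orders.*

| Type | $T_{\rm edge}$ | $T_{\rm sign}$ |
|---|---|---|
| $h=0,\ k=2$ | $\theta^{-4}\log M$ | $\infty$ |
| $h=0,\ k\ge3$ | $\theta^{-4}\log M$ | $\theta^{-6}\log M$ |
| $h\ge1,\ k\ge3$ | $\theta^{-6-2h}\log M$ | $\theta^{-6-2h}\log M$ |
| $h\ge1,\ k\in\{0,2\}$ | $\infty$ | $\infty$ |

Without feedback, the row-wise bounds in [1] give $\theta^{-2}$, up to logarithms, in every cell.

The third row needs an explanation. An edge $h$ steps upstream changes the covariance of the branching node's children by about $\theta^{2+h}$, which suggests the exponent $4+2h$. We construct a rule at the branching node that cancels this change exactly, for every history. The first surviving difference is a third moment of size $\theta^{3+h}$. With only two children, no difference survives.

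### 4.2 Weights and the Reporting Threshold

Let $\mathcal B_k$ contain the networks (1.1) in which each nonzero column has at least $k$ entries of at least half its largest magnitude. No minimum edge strength is assumed. Write $\|\cdot\|_{\max}$ for the largest absolute entry.

**Theorem 4.2 (Threshold and minimax rate).** *Let $k\ge3$ and let $\nu$ be known.*

*(a) Suppose $p\le p_c$. There are two networks in $\mathcal B_k$ with the same biases and the same nonempty edge set, one with positive weights and one with negative weights, whose records have the same law under suitable rules.*

*(b) Suppose $p>p_c$, and put*
$$\psi=\min\Big\{1,\ \Big(\frac{\log M}{\gamma^2T}\Big)^{1/6}\Big\}.$$
*For every network in $\mathcal B_k$ and all rules, with probability at least $1-1/M$,*
$$\|\widehat A-A\|_{\max}\lesssim\psi,\qquad\|\widehat A-A\|_F^2\lesssim\|A\|_0\,\psi^2.$$

*(c) Suppose $p>p_c$. Every estimator has entrywise error $\gtrsim\psi$ with probability at least $2/3$, for some network in $\mathcal B_k$ and some rules. For $k\le s\le M/2$, its worst expected squared Frobenius error over such models with at most $s$ edges is*
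$$\gtrsim s\min\{1,(\gamma^2T)^{-1/3}\}.$$

Thus the rate $s/T$ of [1] becomes $s/T^{1/3}$, up to logarithms. For fixed $\gamma$, the lower bounds hold even when all biases equal $\nu_0$.

The authors of [1] ask whether their threshold $1/\pi$ reflects a loss of identifiability. With a known constant rule it does not, since the moments of $Z$ determine those of $X$. Theorem 4.2 shows that feedback does create such a threshold, and that the necessary record length grows as $(p-p_c)^{-2}$ near it. The length also grows as $(1-\bar p)^{-2}$, because almost complete reporting leaves few missed events to learn from.

### 4.3 The Restrictions on the Rules

A *star* has one parentless center with $k\ge2$ children and no other edges.

**Proposition 4.3.**

*(a) If $\bar p=1$ is allowed, a star with small equal weights and the empty network can have records with the same law.*

*(b) Let $M\ge d+k$. For every test between such a star and the empty network, there are rules under which the two error probabilities sum to at least $1-T^2e^{-c(d-1)}$. Here $c>0$ depends only on $\nu_0$ and $\delta$.*

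*(c) Start any network (1.1) from a fixed state, with constant reporting probability $p_0\in(0,1/e]$. The empty network can reproduce the law of its record, using $[0,1]$-valued rules that read the entire past record, if and only if no node has two or more children.*

Part (c) includes diagonal $A$. Pure self-excitation is therefore indistinguishable from a feedback loop with long memory.

## 5 An Example

Let the center of a star fire with probability $2/3$ and be reported with probability $1/2$. Its three outcomes (reported event, missed event, no event) are equally likely. The children have bias zero.

In the first model, each edge has weight $\log(3/2)$ and the children are reported with probability $1/2$. There is no feedback. In the second, each edge has weight $\log(5/7)$. The children are reported with probability $18/25$ after a report at the center and $3/5$ otherwise. The probability of a report at each child is as follows.

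| Outcome at the center | Reported | Missed | No event |
|---|---|---|---|
| Excitation without feedback | $3/10$ | $3/10$ | $1/4$ |
| Inhibition with feedback | $3/10$ | $1/4$ | $3/10$ |

The last two outcomes look the same and are equally likely. The two records therefore have the same law, for any number of children.

## 6 Conclusion

A sparse network can be learned under unknown reporting feedback from a record of length logarithmic in $M$. This requires branching, and the parametric rate is lost.

Several points remain open. Our upper-bound constants are exponential in a polynomial of $d$ and $\rho$, and we have shown an exponential dependence to be necessary only in $d$. The Frobenius bounds differ by $(\log M)^{1/3}$. Theorem 4.1 does not cover walks of $d$ or more steps, including those ending in a cycle. Finally, the threshold example uses a node with positive bias, so for the subclass $\nu=0$ we have shown only that $p>1-1/e$ suffices.

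# Supplementary Material

Section A collects preliminary facts. Sections B and C contain the upper bounds, and Sections D and E contain the lower bounds.

## A Notation and Preliminary Remarks

Since $\log\sigma$ is $1$-Lipschitz, $1+r_{mj}$ and $1+\beta r_{mj}$ lie in $[1/e,e]$. Thus $|u_m|\asymp|r_{mj}|\asymp|A_{mj}|$. We write $\theta_j=\max_m|A_{mj}|$.

Given the complete past, the next reports are independent, with probabilities in $[p\,\sigma(\nu_0-1),\ \sigma(\nu_0+1)]$. Any prescribed values at a bounded number of future sites therefore have probability bounded below by a constant.

If $p>p_c$, then (3.3) gives $\beta\gtrsim1-\bar p$ and $1-2\beta\gtrsim p-p_c$. At least one of $\beta$ and $1-2\beta$ is at least $1/3$, so
$$V\ge V(1-2\beta)\gtrsim\gamma.\tag{A.1}$$

## B Upper Bound Results

**Lemma B.1 (Estimating ideal records).** *Suppose $T\ge C\log M$ for a large constant $C$. With probability at least $1-1/M$, for all admissible $v$ and all $|J|\le3$,*
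$$|\widehat F_v(J)-F_v(J)|\le\epsilon,\qquad|\widehat\kappa_J-\kappa_J|\le\epsilon,$$
*and $\widehat\kappa_J=0$ whenever $\kappa_J=0$.*

**Lemma B.2 (Stability of the inversion).** *Let $p>p_c$ and work on this event. Suppose an admissible pattern with $v_0=j$ has $|\kappa_{123}|\ge C_1\epsilon$. Put $\eta=\epsilon/(V|u_1u_2u_3|)$. Then $\eta\le1/C_1$, the sign of $\widehat u_1$ is correct, and*
$$|\widehat\beta-\beta|\lesssim\eta,\qquad\max_m|\widehat r_{mj}-r_{mj}|\lesssim\eta\,\theta_j.$$

**Lemma B.3 (Path identity).** *For admissible $(v_0,\dots,v_h)$, put $\Delta_l=\sigma(y_{v_l})-\sigma(y_{v_l}-A_{v_lv_{l+1}})$. Then*
$$B_h^h=\Delta_0\cdots\Delta_{h-1}\,\big(1-\sigma(y_{v_h})\big).$$

**Lemma B.4 (Recovering a row).** *If $a$ and $a'$ lie in the unit $\ell_1$ ball and are supported on a common set of size at most $\rho$, then $\|a-a'\|_\infty\lesssim\|R_m(a)-R_m(a')\|_\infty$.*

## C Proofs of Upper Bound Results

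### C.1 Proof of the Upper Bounds in Theorem 4.1

Work on the event of Lemma B.1. By (3.2) and (A.1), a pair or triple of children has $|\kappa_J|\gtrsim\theta^{|J|}$. Every other pair or triple has $\kappa_J=0$.

If $\epsilon\le c'\theta^2$ for a small constant $c'$, step 1 finds exactly the edges leaving nodes with at least two children. If $\epsilon\le c'\theta^3$, Lemma B.2 gives the sign of $u_1$. The moments $\widehat\kappa_{1m}$ also have the correct signs, so step 2 is correct.

Now let $\epsilon\le c'\theta^{3+h}$, and run rounds $1,\dots,h$ of step 3. All patterns used are admissible because step 1 was correct. By Lemma B.2, each $\widehat\beta^i$ has error $O(\epsilon/\theta^3)$. In round $i$, the statistic $B_i^i$ is a fixed polynomial in bounded quantities, so its error is also $O(\epsilon/\theta^3)$.

By Lemma B.3 and induction on $i$, this statistic is zero if the tested edge is absent. Otherwise it has magnitude $\gtrsim\theta^i$ and the sign of the product of the path weights. For small $c'$, every decision and sign is correct.

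Substituting $\epsilon=C_0\sqrt{\log M/T}$ into the three conditions on $\epsilon$ gives the finite entries of the table. ∎

### C.2 Proof of Theorem 4.2(b)

If $T<C\log M$, we take $\widehat A=0$ and the bounds are trivial. Otherwise, work on the event of Lemma B.1.

**Part 1: Columns.** By (A.1) and the definition of $\mathcal B_k$, the pattern $(j)$ satisfies
$$\max_{|J|=3}|\kappa_J|\gtrsim\gamma\theta_j^3.$$
If column $j$ is set to zero, then $\gamma\theta_j^3\lesssim\epsilon$. Its error is then $O((\epsilon/\gamma)^{1/3})$.

Otherwise the selected triple has $|\kappa_{123}|\ge C_1\epsilon$. This is within $2\epsilon$ of the true maximum, and hence at least half of it. It follows that $|u_1u_2u_3|\gtrsim\theta_j^3$, so $\eta\lesssim\epsilon/(\gamma\theta_j^3)$. Since $\eta\le1$, Lemma B.2 bounds the error by a constant times
$$\eta\theta_j\le\eta^{1/3}\theta_j\lesssim(\epsilon/\gamma)^{1/3}=:\alpha.$$
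In both cases, $\widehat r_{mj}=0$ whenever $A_{mj}=0$.

**Part 2: Rows.** Restrict $a_m$ to the support of $\widehat r_m$. This deletes at most $\rho$ entries, each of size $O(\alpha)$. The result is feasible and has objective value $O(\alpha)$. Hence $\|R_m(\widehat a_m)-R_m(a_m)\|_\infty\lesssim\alpha$, and Lemma B.4 gives $\|\widehat a_m-a_m\|_\infty\lesssim\alpha$.

The error is also at most $2$, which proves the entrywise bound. The support of $\widehat A$ lies in that of $A$, which gives the Frobenius bound. ∎

### C.3 Proof of Lemma B.1

**Part 1: Locality.** Fix $v$ and $J$. Let $N$ consist of the following sites, with those in $U$ removed:

- the parents and rule inputs of the sites in $U$ and in $\{t+1\}\times J$;
- the children of sites in $U$ that occur by time $t$, together with their parents.

By admissibility there are at most $d$ such children, since the children of $(t,v_0)$ occur at time $t+1$. Thus $|N|\le K$, and $N$ lies in the last $2d$ periods.

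Condition on the complete history up to time $0$ and on any record up to time $t\ge2d$ with $Z_U=0$ and $Z_N=1$. Then $X_N=1$. The likelihood is a product of one transition factor and one reporting factor per site. The factors containing $X_U$ are the two factors of each site in $U$ and the transition factors of its children.

By the choice of $N$, these factors contain no other unknown variable and are the same for all such records. The posterior of $X_U$ is therefore the same as under the ideal record. Given $X_U$, the law of $Z_{t+1,J}$ is also the same. So the conditional probability that all of $J$ is reported equals $F_v(J)$. This also shows that $F_v(J)$ depends on neither $t$ nor the initial state.

**Part 2: Concentration.** For $|S|\le2K$, let $I_t$ indicate that $Z_U=0$ and $Z_S=1$ at time $t$. By Section A, its mean given the complete history up to $t-2d$ is bounded below. Azuma's inequality along $t=2d,4d,\dots$ gives $\sum_tI_t\gtrsim T$, except with probability $e^{-cT}$.

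If $S\supseteq N$, Part 1 shows that
$$I_t\Big(\prod_{m\in J}Z_{t+1,m}-F_v(J)\Big)$$
is a bounded martingale difference sequence. There are $M^{O(1)}$ choices of $(v,J,S)$. Azuma's inequality and a union bound give, with probability at least $1-1/M$,
$$|f(S)-F_v(J)|\lesssim\sqrt{\log M/T}\qquad\text{whenever }S\supseteq N,\ |S|\le2K.$$

Choosing $S=N$ in (3.1) bounds $\widehat F_v(J)$ from below. Choosing $S'=N$ for each $S$ bounds it from above. So $\widehat F_v(J)$ has the same error bound.

Finally, $F_v(\{m\})$ is bounded below, so $\kappa_J$ is a Lipschitz function of the values $F_v(I)$, $I\subseteq J$. For large $C_0$, its error before thresholding is at most $\epsilon/2$. Both claims about $\widehat\kappa_J$ follow. ∎

### C.4 Proof of Lemma B.2

Since $|\kappa_{123}|\le V|u_1u_2u_3|$, we have $\eta\le1/C_1$. The relative error of $\widehat\kappa_{12}$ is at most $\eta|u_3|\lesssim\eta$, and similarly for the other two pairs. For large $C_1$, all four moments have the correct signs.

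The denominator of $\zeta$ is $V^{3/2}|u_1u_2u_3|$, and $\zeta\le V^{-1/2}$. Hence
$$|\widehat\zeta-\zeta|\lesssim\frac{\epsilon}{V^{3/2}|u_1u_2u_3|}+\eta\zeta\lesssim\eta V^{-1/2}.$$
The function $\sqrt{4+\zeta^2}=V^{-1/2}$ is $1$-Lipschitz in $\zeta$, so $\widehat V$ has relative error $O(\eta)$. By (3.4), $|\widehat\beta-\beta|\lesssim\eta$ and $\widehat u_1$ has relative error $O(\eta)$.

For $m\ne1$,
$$|\widehat u_m-u_m|\lesssim\eta|u_m|+\frac{\epsilon}{V|u_1|}=\eta\big(|u_m|+|u_2u_3|\big)\lesssim\eta\theta_j.$$
Since $1-\beta u_m=(1+\beta r_{mj})^{-1}\ge1/e$, the same bound holds for $\widehat r_{mj}$. ∎

### C.5 Proof of Lemma B.3

Take the ideal record of $(v_0,\dots,v_i)$ and condition on its part up to time $t-l-1$. Let $Q_l^i$ be the conditional probability that $X_{t-l,v_l}=0$. The conditional probability that $Z_{t-l,v_l}=0$ is $D_l^i$.

If $l=i$, the state $X_{t-l-1}$ is known. If $l<i$, its only unknown coordinate is $v_{l+1}$, which has at most one child. In either case, the pairs $(X_{t-l,m},Z_{t-l,m})$ are conditionally independent over $m$. After also conditioning on period $t-l$, the probability that $X_{t-l,v_l}=0$ is therefore $Q_l^i/D_l^i$.

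This gives $B_0^i=Q_0^i$, as well as
$$Q_l^l=1-\sigma(y_{v_l}),\qquad Q_l^i=Q_l^l+\Delta_l\frac{Q_{l+1}^i}{D_{l+1}^i}\quad(l<i).$$
Induction in (3.5) yields $B_l^i=\Delta_0\cdots\Delta_{l-1}Q_l^i$. Take $l=i=h$. ∎

### C.6 Proof of Lemma B.4

Put $\alpha=\|R_m(a)-R_m(a')\|_\infty$. Let $x$ and $x'$ be the coordinate sums of $a$ and $a'$, and assume $x'\ge x$. Set
$$\lambda=\frac{1+e^{\nu_m+x'}}{1+e^{\nu_m+x}}\ge1,\qquad\text{so that}\qquad\log\lambda\le\sigma(\nu_m+1)(x'-x).$$
By the definition of $R_m$ and convexity,
$$e^{a_j}=1+\lambda^{-1}(e^{a_j'}-1)+O(\alpha)\ge e^{a'_j/\lambda}-O(\alpha).$$
Thus $a_j\ge a_j'/\lambda-O(\alpha)$. Summing over the common support and using $x'\le1$,
$$x'-x\le1-\lambda^{-1}+O(\alpha)\le\sigma(\nu_m+1)(x'-x)+O(\alpha).$$
So $x'-x=O(\alpha)$ and $\lambda=1+O(\alpha)$. The identity for $e^{a_j}$ now gives $|a_j-a_j'|\lesssim\alpha$. ∎

## D Lower Bound Results

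A *broom* is a path $v_h\to\dots\to v_0$ together with $k$ childless children of $v_0$, called *leaves*. A star is the case $h=0$. A *wave* consists of the sites $(t-l,v_l)$, $0\le l\le h$, and the leaves at time $t+1$.

Our rules will read only earlier sites of the same wave, which is permitted when $h<d$. Waves are then independent and identically distributed. For two such models, let $\tau$ be the largest difference between the probabilities they assign to an outcome of one wave's reports.

**Lemma D.1 (Many copies).** *Take $b$ disjoint brooms, each following one of two models chosen by an independent fair coin. Leave the other nodes isolated. Put $q=\frac14e^{-CT\tau^2}$. Any procedure misidentifies at least $bq$ brooms in expectation, and identifies them all with probability at most $(1-q)^b$.*

In the next two lemmas, $\theta$ is small and all nonzero weights have magnitude between $\theta$ and $C\theta$.

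**Lemma D.2 (Stars).** *Let $k\ge2$. Give the center any permitted bias and any constant rule, and let $\beta$ be the probability that it fired given that it was not reported. Give the leaves bias $\nu_0$. There are pairs of models consisting of*

*(a) a star and the empty network, with $\tau\lesssim\beta\theta^2$;*

*(b) a star with equal positive weights and a star with equal negative weights, with $\tau\lesssim\beta|1-2\beta|\theta^3$, and with $\tau=0$ if $k=2$.*

**Lemma D.3 (Brooms).** *Let $1\le h<d$ and $k\ne1$. There are two models, one a broom and the other lacking its edge $v_h\to v_{h-1}$, with $\tau\lesssim\theta^{3+h}$. If $k\in\{0,2\}$, then $\tau=0$.*

## E Proofs of Lower Bound Results

### E.1 Proof of the Lower Bounds in Theorems 4.1 and 4.2

Take $b\asymp M$ in Lemma D.1. If $T\tau^2\le c\log M$, then $q\ge M^{-1/2}/4$. For large $M$, all brooms are identified with probability less than $1/3$.

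An estimator achieving a task in Theorem 4.1 identifies all brooms for the corresponding pair. Lemma D.2(a) gives the bound on $T_{\rm edge}(0,k)$, and Lemma D.2(b) gives the bound on $T_{\rm sign}(0,k)$. Lemma D.3 gives the last two rows. When $\tau=0$, no value of $T$ suffices.

For Theorem 4.2(a), give the center the rule $p$ and the bias $-\log(1-p)$. This bias lies in $[\nu_0-1,\nu_0+1]$ because $\nu_0\le1$ and $p\le p_c$. Then $\beta=1/2$, and Lemma D.2(b) gives $\tau=0$.

For Theorem 4.2(c), choose the center as follows.

- If $\gamma=p-p_c$, use bias $\nu_0+1$ and rule $p$. Then $|1-2\beta|\lesssim\gamma$.
- If $\gamma=1-\bar p$, use bias $\nu_0$ and rule $\bar p$. Then $\beta\lesssim\gamma$.

In either case $\tau\lesssim\gamma\theta^3$. If constants may depend on $\gamma$, bias $\nu_0$ suffices for this bound.

The two stars differ by at least $2\theta$ on every edge, so an estimate with entrywise error below $\theta$ identifies them all. Taking $\theta=c\psi$ proves the entrywise claim.

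For the Frobenius claim, take $b=\lfloor s/k\rfloor$ and $\theta=c\min\{1,(\gamma^2T)^{-1/6}\}$. Classify each star by the estimated sign of one edge. Then $q\gtrsim1$, and each mistake contributes at least $\theta^2$ to the squared error. ∎

### E.2 Proof of Lemma D.1

Every outcome of a wave has probability bounded below. The Kullback–Leibler divergence between the two wave laws is at most their $\chi^2$ divergence, which is $O(\tau^2)$. The record of a broom is a function of $T+h+1$ waves, so its divergence is at most $CT\tau^2$.

We use the inequality $\sum_z\min\{P(z),P'(z)\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [16, Lemma 2.6]. It shows that the Bayes error for one broom is at least $q$. The brooms and their coins are independent, so the posterior is a product. Both claims follow. ∎

### E.3 Proof of Lemma D.2

Put $p_*=(p+\bar p)/2$, $\bar q=\sigma(\nu_0)$ and $z_*=p_*\bar q$. Give all leaves a common weight $a$, and put $r=\sigma(\nu_0+a)/\bar q-1$. Use the leaf rule
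$$\frac{p_*}{1+r}\ \text{ if }v_0\text{ was reported},\qquad\frac{p_*}{1+\beta r}\ \text{ otherwise}.\tag{E.1}$$
It lies in $[p,\bar p]$ for small $|a|$.

In both cases each leaf is reported with conditional probability $z_*$. If $v_0$ was reported, the leaves are independent. Otherwise, as in (3.2), any $n$ leaves satisfy
$$\mathbb E\prod(Z_m/z_*-1)=u^n\mu_n(\beta),\qquad u=\frac r{1+\beta r}.\tag{E.2}$$
The probability of each outcome of the leaves is a linear combination of these moments with bounded coefficients.

For (a), compare $a=\theta$ with $a=0$. The moments of order $n\ge2$ differ by $O(\beta\theta^2)$.

For (b), choose the weights so that $u=C\theta$ in one model and $u=-C\theta$ in the other. This is possible because $u$ is a smooth function of $a$ that vanishes at zero, with derivative of order one there. All even moments agree. For odd $n$,
$$|\mu_n(\beta)|\le(n-1)\beta|1-2\beta|.$$
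This gives the bound on $\tau$. If $k=2$, every moment agrees. ∎

### E.4 Proof of Lemma D.3

**Part 1: The networks.** In the first model all biases are $\nu_0$, the path weights are $\theta$, and the leaf weights are $2\theta$. Define $r$ from the leaf weight as in E.3. Put
$$\omega=\Lambda\theta^h,\qquad\phi(z)=\sigma'(\nu_0)\Big(\frac1{\bar q-z}-\frac1{1-\bar q}\Big),$$
where $\Lambda$ is a large constant chosen below.

The second model is marked by primes. It omits the edge $v_h\to v_{h-1}$ and gives $v_0$ the bias $\nu_0+\omega$. Its leaf weights are chosen so that $r'=r\exp(-\phi(z_*)\omega/2)$.

**Part 2: Matching the path.** Let $q_l$ be the probability that $v_l$ fires, given the earlier reports in its wave. For $l=h,\dots,1$ in turn, give $v_l$ the rule $z_*/q_l$ in the first model and $z_*/q_l'$ in the second. These rules equal $p_*+O(\theta)$. In both models the resulting $h$ reports are independent Bernoulli$(z_*)$ variables.

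Fix their values. The posterior probability that $v_l$ fired is $1$ if it was reported and $(q_l-z_*)/(1-z_*)$ otherwise. Each edge common to both models therefore multiplies the difference between them by $O(\theta)$. The omitted edge changes $q_0$ by $O(\theta^h)$ in total. Including the change of bias,
$$q_0=\bar q+O(\theta),\qquad q_0'-q_0=\sigma'(\nu_0)\,\omega\,\big(1+O(\Lambda^{-1}+\Lambda\theta)\big),\tag{E.3}$$
where the implied constants do not depend on $\Lambda$.

**Part 3: Matching the covariance.** We report $v_0$ with the same conditional probability $z$ in both models, using the rules $z/q_0$ and $z/q_0'$. The value $z$ may depend on the $h$ earlier reports. We restrict it to $|z-z_*|\le\bar q\delta/4$, so that both rules lie in $[p,\bar p]$ for small $\theta$. If $k=0$, any such $z$ completes the proof.

Otherwise, use the leaf rules (E.1), with
$$\beta=\frac{q_0-z}{1-z},\qquad\beta'=\frac{q_0'-z}{1-z}.$$
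Let $\kappa$ and $\kappa'$ be the second moments in (E.2). Then
$$\log\frac{\kappa'}{\kappa}=\log\frac{q_0'-z}{q_0-z}+\log\frac{1-q_0'}{1-q_0}-\phi(z_*)\omega-2\log\frac{1+\beta'r'}{1+\beta r}.$$
The last term is $O(\theta\omega)$. By (E.3), uniformly over the allowed $z$ and the earlier reports,
$$\log\frac{\kappa'}\kappa=\omega\big[\phi(z)-\phi(z_*)+O(\Lambda^{-1}+\Lambda\theta)\big].$$
The derivative of $\phi$ is at least $\sigma'(\nu_0)$. Choose $\Lambda$ large and then $\theta$ small. The expression is then negative at the left endpoint of the allowed interval and positive at the right endpoint. For each value of the earlier reports, continuity gives a $z$ with $\kappa'=\kappa$. This defines the rules at $v_0$.

**Part 4: The remaining moments.** The reports on the path now have the same law in both models. Given those reports, the leaves have the same moments of orders one and two. Hence $\tau=0$ when $k=2$.

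For $n\ge3$, we have $u=O(\theta)$, $u'=u(1+O(\omega))$ and $\beta'=\beta+O(\omega)$. The moments (E.2) therefore differ by $O(\theta^3\omega)=O(\theta^{3+h})$. ∎

### E.5 Proof of Proposition 4.3

For (a), report the center with probability one. Then $\beta=0$, and the construction in Lemma D.2(a) gives $\tau=0$.

For (b), take the star in Lemma D.2(a) and add $d-1$ isolated nodes with bias $\nu_0$ and rule $p_*$. Draw a table $g:\{0,1\}^{d-1}\to\{0,1\}$ with independent Bernoulli$(\beta)$ entries. In the empty network, give the leaves the rule $p_*$ after a report at the center. Otherwise use
$$\frac{p_*(1+r\,g(w))}{1+\beta r},$$
where $w$ lists the previous period's reports at the added nodes. This rule reads $d$ entries.

Condition on the vectors $w$ at times $0,\dots,T$. If they are distinct, the values $g(w)$ are independent Bernoulli$(\beta)$ variables. Averaged over $g$, the record then has exactly the conditional law it has under the star. A repetition has probability at most
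$$T^2\big(z_*^2+(1-z_*)^2\big)^{d-1}.$$
This bounds the total variation distance between the star and the mixture, and the claim follows for some table $g$.

For (c), suppose no node has two children, so that distinct nodes have disjoint parent sets. If the coordinates of $X_t$ are independent given the record, then so are the pairs $(X_{t+1,m},Z_{t+1,m})$. Conditioning on $Z_{t+1}$ preserves this independence. By induction, the next reports are always independent given the record.

Their means are $p_0q_m$, where $q_m\le e\,\sigma(\nu_m)$ is the conditional firing probability. The empty network reproduces these means with the rules $p_0q_m/\sigma(\nu_m)\le1$.

Conversely, the empty network has conditionally independent reports under every rule. If some node has two children, (3.2) and (3.3) give a record of positive probability after which their reports are dependent. ∎

## References

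[1] B. Mark, G. Raskutti and R. Willett. Estimating network structure from incomplete event data. arXiv:1811.02979.

[2] K. Lum and W. Isaac. To predict and serve? *Significance* 13(5), 2016.

[3] D. Ensign, S. Friedler, S. Neville, C. Scheidegger and S. Venkatasubramanian. Runaway feedback loops in predictive policing. arXiv:1706.09847.

[4] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40, 2012.

[5] S. Goel, D. Kane and A. Klivans. Learning Ising models with independent failures. arXiv:1902.04728.

[6] J. Ray Choudhury, K. Verchand, R. Samworth and A. Pananjady. Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

[7] G. Dalle and Y. de Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.

[8] E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717.

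[9] C. Shalizi and A. Thomas. Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research* 40, 2011.

[10] P. Lazarsfeld and N. Henry. *Latent Structure Analysis*. Houghton Mifflin, 1968.

[11] J. Pearl and M. Tarsi. Structuring causal trees. *Journal of Complexity* 2, 1986.

[12] T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

[13] K. Abraham, E. Gassiat and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. arXiv:2106.12936.

[14] G. Bresler, E. Mossel and A. Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM Journal on Computing* 42, 2013.

[15] G. Bresler, F. Koehler, A. Moitra and E. Mossel. Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.

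[16] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
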